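\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}

\title{When Warm-up Turns the Accumulated Empirical Fisher into the Fisher:\\ Least Squares and Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which curvature matrix an empirical natural gradient method learns on the square loss. The method accumulates outer products of per-sample gradients while its step size grows geometrically. The labels are perturbed by Gaussian noise, whose size can be very small and enters the epoch counts only through a logarithm. For every linear model trained with full batches, we prove that a long enough warm-up brings the accumulated matrix, up to scale, close to the solution of an explicit semidefinite program. When the labels can be interpolated, this solution is the true Fisher matrix exactly when some sum of empirical Fisher matrices is. For one output, it suffices that the features lie on a centered ellipsoid. For wide networks with $m$ outputs in the neural tangent kernel regime, with small damping, the true Fisher matrix is learned to constant relative accuracy in $\widetilde O(m)$ epochs at every batch size. This count is optimal up to logarithms. Once the matrix is frozen, each epoch reduces the loss by an absolute constant factor, so the total number of epochs is only polylogarithmic in the condition number. The warm-up may temporarily raise the loss by a polynomial factor.
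\end{abstract}

\section{Introduction}
Natural gradient methods are attractive for deep learning because their speed need not depend on the conditioning of the problem. Given data $\{x_i,y_i\}_{i=1}^N$ and a model with outputs $f(x_i,\theta)\in\R^m$, we consider
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^n}\ \Psi(\theta)=\frac12\sum_{i=1}^N\|r_i(\theta)\|^2,\qquad r_i(\theta)=f(x_i,\theta)-y_i .
\end{equation}
Forming the Fisher information matrix (FIM) takes $m$ backward passes per sample. Many practical methods use the empirical Fisher information matrix (EFIM) instead, which takes one. Examples are TONGA \citep{roux} and the sketchy empirical natural gradient method SENG \citep{seng}. The online Newton step \citep{hazan} uses the sum of all past gradient outer products.

The fast rates known in the neural tangent kernel (NTK) regime concern the FIM and its structured approximations \citep{zhang,cai,karakida}. The linear rate of \citet{seng} is also proved with the Jacobian in place of the per-sample gradients, hence for the FIM. The two matrices can be very different. \citet{kunstner} show that the EFIM can fail to represent curvature even in linear regression; see also \citet{martens}. \citet{wu} obtain continuous-time guarantees after changing the matrix by rescaling each per-sample gradient. These results leave open whether the unscaled gradients seen during training can supply the curvature of the true natural gradient.

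A separate line of work studies training at the edge of stability \citep{cohen21,damian}. The closest to ours is \citet{cohen25}. By an informal time-averaging argument, supported by experiments, they find that oscillations drive the diagonal preconditioner of RMSProp to the solution of a semidefinite program. We prove a finite-time statement of this kind for the discrete iteration with the full EFIM, with any number of unstable directions.

In this paper, we study the accumulated EFIM under a geometric warm-up of the step size, with a small Gaussian perturbation of the labels. We obtain two results.
\begin{itemize}
\item For every linear model trained with full batches, the accumulated EFIM approaches a multiple of an explicit matrix $F^\star$ (Theorem~\ref{thm:linear}). The number of steps is polynomial in $Nm$ and in the logarithm of the condition number. The matrix $F^\star$ does not depend on the labels and is within a factor $\sqrt{Nm}$ of the FIM. We characterize when the two are equal (Proposition~\ref{prop:sdp}). For Gaussian features, equality holds with high probability already for $n\ge C\sqrt N$.
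\item If the Jacobian has full row rank and is nearly constant, and the damping is small, the FIM is learned in $\widetilde O(m)$ epochs at every batch size. The method then converges at an absolute linear rate (Theorem~\ref{thm:wide}). This covers two-layer ReLU networks of polynomial width (Corollary~\ref{cor:relu}).
\end{itemize}
Our proofs use the log-determinant bound of \citet{hazan} and a comparison of two trajectories in the style of \citet{jin}. Throughout, $C$ and $c$ denote large and small positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{The Empirical Fisher Information Matrix}
Let $J_i\in\R^{m\times n}$ be the Jacobian of $f(x_i,\cdot)$, and let $J$ and $r$ stack the $J_i$ and the $r_i$. The gradient of sample $i$ is $u_i=J_i^\top r_i$. The FIM and the EFIM are
\[
F=\sum_{i=1}^N J_i^\top J_i,\qquad M(\theta)=\sum_{i=1}^N u_iu_i^\top=\sum_{i=1}^N J_i^\top r_ir_i^\top J_i .
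\]
Any sum of EFIMs with the same Jacobian has the form $\sum_iJ_i^\top D_iJ_i$ with symmetric $D_i\in\R^{m\times m}$. We will show that training selects the weights
\begin{equation}\label{eq:sdp}
D^\star=\arg\min\Big\{\sum_i\|D_i\|_F^2:\ \sum_iJ_i^\top D_iJ_i\succeq F\Big\},
\qquad F^\star=\sum_iJ_i^\top D_i^\star J_i .
\end{equation}
The minimizer is unique, being the projection of $0$ on a closed convex set.

\begin{proposition}\label{prop:sdp}
(i) It holds that $F\preceq F^\star\preceq\sqrt{Nm}\,F$. For $m=1$, the order $\sqrt N$ is attained.

(ii) We have $F^\star=F$ if and only if there is $\Sigma\succeq0$ with
\begin{equation}\label{eq:fit}
F=\sum_iJ_i^\top(J_i\Sigma J_i^\top)J_i .
\end{equation}
For a linear model that can interpolate the labels, \eqref{eq:fit} holds if and only if $F=\sum_jM(\theta_j)$ for some finite collection of points $\theta_j$.
\end{proposition}

\begin{proof}
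On the range of $F$, the point $D_i=2I$ is strictly feasible. Hence a feasible $D$ is optimal if and only if there is $\Sigma\succeq0$ with
\[
D_i=J_i\Sigma J_i^\top\ \text{ for all } i,\qquad \Big\langle\Sigma,\ \sum_iJ_i^\top D_iJ_i-F\Big\rangle=0 .
\]
This gives the first claim of (ii). If $r(\theta^*)=0$, then $M(\theta)$ is the right side of \eqref{eq:fit} with $\Sigma=(\theta-\theta^*)(\theta-\theta^*)^\top$. This gives the second claim.

Since $D_i=I$ is feasible, $\sum_i\|D_i^\star\|_F^2\le Nm$, which proves the bounds in (i). For tightness, take an integer $s\ge1$, the rows $(1,1)$ and $(1,-1)$, and $2s^2$ copies of $(s^{-1/2},0)$. Then $F=\operatorname{diag}(2+2s,\,2)$. The optimality conditions hold with $\Sigma=\operatorname{diag}(\frac{1+s}2,0)$, and $F^\star=\operatorname{diag}(2+2s,\,1+s)$.
\end{proof}

Condition \eqref{eq:fit} holds whenever $J_i\Sigma J_i^\top=I$ for all $i$. If $J$ has full row rank, one can take $\Sigma=J^\dagger(J^\dagger)^\top$. For $m=1$, these equations say that the rows of $J$ lie on a centered, possibly degenerate, ellipsoid. They are also necessary when the matrices $J_i^\top J_i$ are linearly independent.

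This is the ellipsoid fitting problem of \citet{saunderson}. It is known that $N\le cn^2$ independent standard Gaussian vectors in $\R^n$ admit such a fit with probability tending to one as $n\to\infty$ \citep{hsieh,tulsiani,bandeira}. The property is invariant under invertible linear maps. Thus $F^\star=F$ with high probability for $N\le cn^2$ centered Gaussian features with any nonsingular covariance.

\section{The Accumulated Empirical Natural Gradient Method}
The method has a damping $\lambda>0$, a noise level $\sigma>0$ and step sizes $\alpha_k=\alpha_0e^{\rho k}$, $0\le k\le T$. In each epoch the samples are split into batches in an arbitrary way, independently of the noise. We start at $\theta_0$ with $B=0$.

\medskip\noindent\textbf{Warm-up.} For each epoch $k=0,\dots,T$ and each of its batches $S$, draw independent $\xi_{k,i}\sim\mathcal N(0,I_m)$ for $i\in S$, and set
\begin{equation}\label{eq:alg}
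u_i=J_i(\theta)^\top\big(r_i(\theta)+\sigma\xi_{k,i}\big),\qquad
B\leftarrow B+\sum_{i\in S}u_iu_i^\top,\qquad
\theta\leftarrow\theta-\alpha_k(B+\lambda I)^{-1}\sum_{i\in S}u_i .
\end{equation}

\noindent\textbf{Descent.} Freeze $B$ at its final value $B_T$. Continue the updates of $\theta$ with step size $\alpha_T/2$ and $\sigma=0$.

\medskip
Each epoch uses one backward pass per sample. As in SENG, the inverse can be applied through the Gram matrix of the stored gradients, and an old matrix is reused for many steps. Unlike SENG, the matrix is accumulated, and we use neither sketching nor layer-wise blocks.

The reason for accumulating is visible in a linear model with $m=1$ and full row rank. As $\lambda\to0$, a full-batch step with the current EFIM alone is $r_i\mapsto r_i-\alpha/r_i$. This is Boole's map, and it preserves Lebesgue measure. So no fixed schedule of such steps drives the residual to zero from a set of positive measure.

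\section{Convergence Analysis}
In this section $J$ and $F$ are evaluated at $\theta_0$. Let the nonzero eigenvalues of $F$ lie in $[\mu_{\min},\mu_{\max}]$, and put $\kappa=\mu_{\max}/\mu_{\min}$. Fix an accuracy $\epsilon\in(0,\frac1{10}]$ and a failure probability $\delta\in(0,\frac12)$.

\begin{assumption}\label{ass:A}
The warm-up satisfies:
\begin{itemize}
\item[A.1)] $\alpha_0=\lambda/\mu_{\max}$.
\item[A.2)] $\alpha_T\ge T^{24}\big(\|r(\theta_0)\|^2+\sigma^2+\lambda/\mu_{\min}\big)$.
\end{itemize}
\end{assumption}

A.1 makes the first step stable. A.2 makes the initial residual, the noise and the damping negligible in $B_T$. In particular, the direct contribution of the noise, about $T\sigma^2F$, plays no part in the limit. The price of A.2 is that the loss may rise during the warm-up, by a factor polynomial in $NT$ when $\alpha_T$ is of order $T^{24}\|r(\theta_0)\|^2$. We have not optimized any exponent. The scales of the problem enter our epoch counts only through
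\[
\Lambda=\log\frac{NT\alpha_T}{\delta\min\{\alpha_0,\sigma^2\}} .
\]

\subsection{Global Convergence for Linear Models}
Here we make no assumption on the shape or rank of $J$, or on the labels.

\begin{theorem}\label{thm:linear}
Let $r(\theta)=J\theta-y$, and use full batches. Suppose that A.1--A.2 hold and $T\ge C(Nm)^{18}\Lambda^9\epsilon^{-8}$. Then, with probability at least $1-\delta$,
\[
(1-\epsilon)F^\star\preceq\frac2{\alpha_T}B_T\preceq(1+\epsilon)F^\star .
\]
On the same event, each descent step multiplies $\Psi-\min\Psi$ by at most $1-1/(2\sqrt{Nm})$. If \eqref{eq:fit} holds, the factor is at most $2\epsilon^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:linear}. Its idea is that the iteration enforces the optimality conditions of \eqref{eq:sdp}. If $2(B+\lambda I)\succeq\alpha_kF$ fails by a margin, some direction is unstable, and the resulting oscillation enlarges $B$. Oscillations die out in directions where the inequality has slack. Thus their second moment plays the role of the multiplier $\Sigma$.

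\subsection{Linear Convergence in Wide Neural Networks}
For over-parameterized models, the polynomial dependence on $N$ disappears. Let $\Gamma$ be an upper bound on $N$, $T$, $1/\delta$, $\mu_{\max}$, $1/\mu_{\min}$, and on $\alpha_T,\lambda,\sigma$ and their reciprocals.

\begin{assumption}\label{ass:B}
The model and the damping satisfy:
\begin{itemize}
\item[B.1)] $J$ has rank $Nm$.
\item[B.2)] On the ball $\|\theta-\theta_0\|\le\Gamma^{C}$ we have $\|J(\theta)-J\|\le\Gamma^{-C}$, and the change of $r$ along any segment is the integral of $J(\theta)$ along it.
\item[B.3)] $\lambda\le\delta^2\sigma^2\mu_{\min}/(\kappa N^5T^7)$.
\end{itemize}
\end{assumption}
B.1 and B.2 are the usual NTK conditions \citep{zhang}, with a polynomially smaller tolerance on a polynomially larger ball.

\begin{theorem}\label{thm:wide}
Suppose that A.1--A.2 and B.1--B.3 hold and $T\ge Cm\Lambda^9\epsilon^{-8}$. Then, for any choice of batches, with probability at least $1-\delta$,
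\begin{equation}\label{eq:equiv}
(1-\epsilon)\Big(\frac{\alpha_T}2F+\lambda I\Big)\preceq B_T+\lambda I\preceq(1+\epsilon)\Big(\frac{\alpha_T}2F+\lambda I\Big).
\end{equation}
On the same event, $\Psi\le NT^3\alpha_T$ at the end of the warm-up, and each descent epoch multiplies $\Psi$ by at most $\epsilon^2$.
\end{theorem}

For a concrete case, consider
\[
f(x,\theta)=\frac1{\sqrt{\hat m}}\sum_{j=1}^{\hat m}a_j\max\{w_j^\top x,0\}.
\]
The $a_j$ are fixed and uniform on $\{\pm1\}^m$. The $w_j$ are trained from independent $\mathcal N(0,I)$ initial values. Let $\lambda_0$ be the least eigenvalue of the matrix $K^\infty_{ii'}=x_i^\top x_{i'}\,\mathbb P(w^\top x_i\ge0,\ w^\top x_{i'}\ge0)$.

\begin{corollary}\label{cor:relu}
Assume $\|x_i\|=1$, $\|y_i\|_\infty\le1$ and $\lambda_0>0$. Let $\sigma\in(0,1]$, put $G=Nm/(\lambda_0\sigma\delta)$, and suppose $\hat m\ge G^{C}$. There are $\lambda$, $T$ and $\{\alpha_k\}$ such that, for any choice of batches, the following holds with probability at least $1-2\delta$. For every $\zeta\in(0,1)$, the method reaches $\Psi\le\zeta$ within
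\[
O\big(m\log^9G+\log(1/\zeta)\big)\quad\text{epochs.}
\]
\end{corollary}

The proofs are given in Appendix~\ref{app:wide}. The leading term matches, up to logarithms, the $m$ backward passes per sample that form one FIM. Two features of Theorem~\ref{thm:wide} cannot be removed.

\textbf{The factor $m$.} We have $\operatorname{rank}B_T\le N(T+1)$. If $T+1<m$, then $B_T$ annihilates a nonzero vector in the range of $F$. So \eqref{eq:equiv} fails whenever $\alpha_T\mu_{\min}\ge\lambda$.

\textbf{The perturbation.} Take a linear model with $m=1$, $JJ^\top=\operatorname{tridiag}(-1,2,-1)$ and $r(\theta_0)=(1,0,\dots,0)^\top$, so that $\kappa=O(N^2)$. If $\sigma=0$, a sample with zero residual has zero gradient. By induction, $k$ full-batch steps move $\theta$ only within the span of the first $k$ rows of $J$. For $k<N$, such moves preserve the inner product of $r$ with $(1,2,\dots,N)$, and so $\|r\|\ge N^{-3/2}$ for all step sizes and dampings. With $\sigma=N^{-100}$, Theorem~\ref{thm:wide} passes this accuracy in $O(\log^9N)$ steps.

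\section{Conclusion}
In this paper, we have shown that on the square loss a geometric warm-up, with a small label perturbation, turns the accumulated EFIM into a curvature matrix. For linear models with full batches, the limit is given by \eqref{eq:sdp}. In the NTK regime with small damping, the limit is the FIM, and it is reached in a nearly optimal number of epochs at every batch size. Our bounds count passes over the data rather than running time, and the method stores all warm-up gradients. The cross-entropy loss and the approximations that make SENG cheap are not covered.

\appendix

\section{Stability of the Warm-up}\label{app:stab}
Both theorems rest on one lemma, which we state for an abstract process. We divide residuals and $\sigma$ by $\sqrt{\alpha_T}$, and we divide $B$, $\lambda$ and the step sizes by $\alpha_T$. Thus $\alpha_T=1$, and A.2 gives $\sigma\le T^{-12}$ and $\alpha_0\le T^{-24}$. Note that $\rho\le\Lambda/T$. Put
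\[
\nu=T^{-10},\qquad \iota=\delta/(NT^3).
\]

Let $Q$ stack matrices $Q_1,\dots,Q_b\in\R^{m\times d}$ with $Q^\top Q=I_d$. A \emph{reduced process} satisfies $\alpha_0I\preceq A_{-1}\preceq\nu I$ and
\begin{equation}\label{eq:red}
\begin{aligned}
r_k&=Qe_k+r_k^\perp,\qquad Q^\top r_k^\perp=0,\qquad u_{k,i}=Q_i^\top r_{k,i},\\
A_k&=A_{k-1}+\sum_{i=1}^bu_{k,i}u_{k,i}^\top,\\
e_{k+1}&=\hat e_k+\sigma(\xi_{k+1}-\xi_k)+\beta_k,\qquad \hat e_k=(I-\alpha_kA_k^{-1})e_k .
\end{aligned}
\end{equation}
The $\xi_k\sim\mathcal N(0,I_d)$ are independent of each other and of all other sources of randomness. The matrix $A_{-1}$ and the vectors $r^\perp_k$ do not depend on them, and $e_k$ does not depend on $\xi_j$ for $j>k$. The errors $\beta_k$ may depend on everything.

The process is \emph{tame up to $k$} if
\[
\|e_0\|\le\nu,\qquad \|r_j^\perp\|\le\nu\ \text{ and }\ \|\xi_j\|\le T\quad(j\le k),\qquad
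\|A_j^{1/2}\beta_j\|\le\iota\sigma\sqrt{\alpha_j}\quad(j<k).
\]
Define $h_k=\alpha_k\|A_k^{-1}\|$. Then $h_0\le1$ and $h_{k+1}\le e^\rho h_k$.

Suppose that $b\le T$, that the process is tame up to $k$, and that $h_j\le3$ for $j<k$. Then $\|\beta_j\|\le\sigma$. Also $e_j=\sum_iu_{j,i}$ gives $e_j^\top A_j^{-1}e_j\le b$, so $\|\alpha_jA_j^{-1}e_j\|^2\le3b\alpha_j$. Together with $\|A_j-A_{j-1}\|\le\|r_j\|^2$, this yields
\begin{equation}\label{eq:crude}
\|e_{j+1}-\hat e_j\|\le\nu\ \ (j<k),\qquad
\|r_k\|\le CT\big(\nu+\sqrt{b\alpha_k}\big),\qquad
\log\frac{\det A_k}{\det A_{-1}}\le Cd\Lambda .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\eta\in(0,\frac14]$ and $T\ge Cbd\Lambda^5\eta^{-4}$. With probability at least $1-\delta/(2N)$, we have $h_k\le2+4\eta$ for every $k\le T$ up to which the process is tame.
\end{lemma}

\begin{proof}
Choose $\ell=\lceil C\Lambda/\eta\rceil$ so that $(1+\eta)^{1-\ell}\le\iota\sigma$, and put $\omega=c/(b\ell^2)$. Call $k\le T-\ell$ \emph{exceptional} if the process is tame up to $k+\ell$ and
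\[
h_k\in[2+\eta,3],\qquad \log\det A_{k+\ell}-\log\det A_k\le\omega .
\]

\emph{Step 1: exceptional indices are unlikely.} Fix $k$. Let $v$ be a unit eigenvector for the least eigenvalue of $A_k$. Condition on all randomness except $t=\langle v,\xi_{k+1}\rangle$, which is standard Gaussian. Suppose that two values $t,t'$ both make $k$ exceptional. We bound $|t-t'|$.

Set $H_i=\alpha_kA_k^{-1/2}Q_i^\top Q_iA_k^{-1/2}$ and $H=\sum_iH_i=\alpha_kA_k^{-1}$. For $0\le j\le\ell$, define
\[
p_j=\alpha_k^{-1}A_k^{1/2}e_{k+j},\qquad w_{j,i}=A_k^{-1/2}u_{k+j,i},\qquad S_j=A_k^{-1/2}A_{k+j}A_k^{-1/2}.
\]
In these coordinates, the step $e\mapsto\hat e$ is $p_j\mapsto p_j-e^{\rho j}S_j^{-1}Hp_j$. Since $\det S_\ell\ge1+\tr(S_\ell-I)$, we have
\begin{equation}\label{eq:quiet}
\sum_{j=1}^\ell\sum_i\|w_{j,i}\|^2\le2\omega,\qquad
\|Hp_j\|=\Big\|\sum_iw_{j,i}\Big\|\le\sqrt{2b\omega}\le1\quad(1\le j\le\ell).
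\end{equation}

Use primes for the trajectory of $t'$, and let $\Delta_j=p_j-p_j'$. Then $w_{j,i}-w'_{j,i}=H_i\Delta_j$ and $\sum_iH_i^2\preceq9I$. The Cauchy--Schwarz inequality gives
\[
\|S_j-S_j'\|\le C\sqrt{\omega\ell}\,\max_{s\le j}\|\Delta_s\| .
\]
Let $\Delta=\sigma(t-t')\alpha_k^{-1}A_k^{1/2}v$, which is a multiple of $v$ of length $\sigma|t-t'|/\sqrt{h_k\alpha_k}$. Subtracting the two recursions gives $\Delta_0=0$ and
\[
\Delta_{j+1}=(I-H)\Delta_j+(\mathbf 1_{j=0}-\mathbf 1_{j=1})\Delta+E_j,
\]
where
\[
\|E_j\|\le C\big(\rho\ell+\omega\sqrt{b\ell}\big)\max_{s\le j}\|\Delta_s\|+\frac{4\iota\sigma}{\sqrt{\alpha_k}}
\le\frac1{12\ell}\max_{s\le j}\|\Delta_s\|+\frac{4\iota\sigma}{\sqrt{\alpha_k}} .
\]

Put $\gamma=\|I-H\|=h_k-1\ge1+\eta$. Without the $E_j$, the solution is $\bar\Delta_1=\Delta$ and $\bar\Delta_j=-h_k(-\gamma)^{j-2}\Delta$ for $j\ge2$. Its norm lies between $\gamma^{j-1}\|\Delta\|$ and $2\gamma^{j-1}\|\Delta\|$. Suppose that $\|\Delta\|\ge16\ell\iota\sigma/\sqrt{\alpha_k}$. Induction on $j$ then gives $\|\Delta_j\|\le3\gamma^{j-1}\|\Delta\|$ and
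\[
\|\Delta_j-\bar\Delta_j\|\le\sum_{s<j}\gamma^{j-1-s}\|E_s\|
\le\ell\gamma^{j-1}\Big(\frac3{12\ell}+\frac1{4\ell}\Big)\|\Delta\|=\frac12\gamma^{j-1}\|\Delta\| .
\]
Hence $|\langle v,\Delta_\ell\rangle|\ge\frac12\gamma^{\ell-1}\|\Delta\|$. By \eqref{eq:quiet} and $Hv=h_kv$, the left side is at most $1$, so $\|\Delta\|\le2\iota\sigma$. This is a contradiction.

Therefore $|t-t'|\le32\ell\iota$, and $k$ is exceptional with probability at most $32\ell\iota$. The probability that some index is exceptional is at most $32\ell T\iota\le\delta/(2N)$.

\emph{Step 2: stability.} Assume that no index is exceptional. Let $k$ be the first index with $h_k>2+4\eta$, and suppose the process is tame up to $k$. Since $2+4\eta\ge e^\eta(2+\eta)$, the $\lfloor\eta/\rho\rfloor$ preceding indices all have $h_j\in[2+\eta,3]$. They exist because $h_0\le1$. Splitting them into windows of length $\ell$, we obtain
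\[
\log\frac{\det A_k}{\det A_{-1}}\ge\omega\Big(\frac{\eta}{\rho\ell}-2\Big)\ge\frac{c\,\eta^4T}{b\Lambda^4}.
\]
This contradicts \eqref{eq:crude} under the assumed bound on $T$.
\end{proof}

In both theorems, Gaussian concentration shows that with probability at least $1-\delta/2$ all vectors in \eqref{eq:alg} satisfy
\begin{equation}\label{eq:noise}
\|\xi_{k,i}\|\le\sqrt m+C\sqrt\Lambda\le\sqrt T .
\end{equation}
We work on this event from now on. We also let $k_1$ be the first index with $\alpha_{k_1}\ge T^{-6}$, so that $\alpha_{k_1}\le2T^{-6}$.

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
All steps lie in the range of $F$, so we restrict to it. Write $p=Nm$ and $d=\operatorname{rank}F\le p$. Let $r_k=r(\theta_k)+\sigma(\xi_{k,i})_i$ be the observed residual, and let $B_k$ be the matrix used in step $k$. Define
\[
Q=JF^{-1/2},\qquad e_k=Q^\top r_k,\qquad \xi_k=Q^\top(\xi_{k,i})_i,\qquad A_k=F^{-1/2}(B_k+\lambda I)F^{-1/2}.
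\]
This is a reduced process with $b=N$ and $\beta_k=0$. Indeed, $r_k^\perp$ involves only the part of the noise orthogonal to the range of $Q$. By A.2 and \eqref{eq:noise}, the process is tame up to $T$. Apply Lemma~\ref{lem:stab} with $\eta=c\epsilon^2/(p^4\Lambda)$. The rest of the proof is deterministic and assumes $h_k\le2+4\eta$ for all $k$.

For $D=(D_1,\dots,D_N)$, write $\cA(D)=\sum_iQ_i^\top D_iQ_i$ and $\|D\|_F^2=\sum_i\|D_i\|_F^2$. Then $\|\cA(D)\|\le\|D\|_F$, and the constraint in \eqref{eq:sdp} is $\cA(D)\succeq I$. Put
\[
R_k=(r_{k,i}r_{k,i}^\top)_i,\qquad V_k=\sum_{j\le k}R_j,\qquad X_k=V_k-\frac{\alpha_k}2D^\star .
\]
Thus $A_k=A_{-1}+\cA(V_k)$. Our goal is to bound $\|X_T\|_F$.

\emph{Step 1: the oscillations are small.} Since $(1-s)^2\le1+4\eta s$ on $[0,2+4\eta]$, we have
\[
\|\hat e_k\|^2\le\|e_k\|^2+4\eta\alpha_k\,e_k^\top A_k^{-1}e_k .
\]
Moreover,
\[
e_k^\top A_k^{-1}e_k\le N\tr(I-A_k^{-1}A_{k-1})\le N\log\frac{\det A_k}{\det A_{k-1}} .
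\]
By \eqref{eq:crude}, it follows that $\|r_k\|\le(T+2)\nu+\sqrt{C\eta p^2\Lambda\alpha_k}$. Hence, with $\tau=C\eta p^2\Lambda\le1$,
\begin{equation}\label{eq:amp}
\|r_k\|^2\le\tau\alpha_k\qquad(k\ge k_1).
\end{equation}
The same bound gives $\|X_{k_1}\|_F\le CT^{-5}$, and $\|X_k\|_F,\|A_k\|\le CT$ for all $k$.

For $k>k_1$, convexity of the squared norm gives
\begin{equation}\label{eq:split}
\|X_k\|_F^2-\|X_{k-1}\|_F^2\le2\langle X_k,R_k\rangle-(\alpha_k-\alpha_{k-1})\langle X_k,D^\star\rangle .
\end{equation}

\emph{Step 2: the last term.} Stability yields
\[
\cA(V_k)\succeq\Big(\frac{\alpha_k}{2+4\eta}-\nu\Big)I\succeq(1-3\eta)\frac{\alpha_k}2I .
\]
Every feasible $D$ satisfies $\langle D,D^\star\rangle\ge\|D^\star\|_F^2$, because $D^\star$ is the projection of $0$. Therefore $\langle X_k,D^\star\rangle\ge-\frac32\eta\alpha_k\|D^\star\|_F^2\ge-\frac32\eta p$. The last terms of \eqref{eq:split} sum to at most $\frac32\eta p$.

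\emph{Step 3: the first term.} We have $2\cA(X_k)\preceq2A_k-\alpha_kI$ and $\|r_k^\perp\|\le\nu$. Hence
\[
2\langle X_k,R_k\rangle\le e_k^\top(2A_k-\alpha_kI)e_k+CT\nu .
\]
Let $W_k=\|A_k\hat e_k\|^2/\alpha_k$. Since $A_k\hat e_k=(A_k-\alpha_kI)e_k$, we have the identity
\[
e_k^\top(2A_k-\alpha_kI)e_k=\frac{\|A_ke_k\|^2}{\alpha_k}-W_k .
\]
Next, $\|A_k-A_{k-1}\|\le\tau\alpha_k$ by \eqref{eq:amp}, so
\[
\begin{aligned}
\|A_ke_k\|^2&\le\|A_{k-1}e_k\|^2+2\langle A_ke_k,(A_k-A_{k-1})e_k\rangle\\
&\le\|A_{k-1}\hat e_{k-1}\|^2+CT^2\nu+2\tau\alpha_k\|A_T\|\,\|r_k\|^2 .
\end{aligned}
\]
Dividing by $\alpha_k\ge\alpha_{k-1}\ge T^{-6}$, we obtain
\[
2\langle X_k,R_k\rangle\le W_{k-1}-W_k+2\tau\|A_T\|\,\|r_k\|^2+CT^{-2}.
\]

\emph{Step 4: summation.} We have $W_{k_1}\le4\tau\|A_T\|^2$ and $\sum_k\|r_k\|^2=\sum_i\tr V_{T,i}\le\sqrt p\,\|V_T\|_F$. Both $\|A_T\|$ and $\|V_T\|_F$ are at most $\|X_T\|_F+\sqrt p$. Summing \eqref{eq:split} gives
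\[
\|X_T\|_F^2\le C\tau\sqrt p\,\big(\|X_T\|_F^2+p\big)+\tfrac32\eta p+C/T .
\]
Since $\tau p^{3/2}\le Cc\,\epsilon^2$, a small enough $c$ gives $\|X_T\|_F\le\epsilon/4$.

It follows that $\|2\cA(V_T)-\cA(D^\star)\|\le\epsilon/2$. As $\cA(D^\star)\succeq I$, this proves the matrix bound. We also get $\|2A_T-\cA(D^\star)\|\le\epsilon$.

A descent step maps $e=Q^\top r(\theta)$ to $(I-(2A_T)^{-1})e$, and $\Psi-\min\Psi=\frac12\|e\|^2$. By Proposition~\ref{prop:sdp}, the spectrum of $2A_T$ lies in $[1-\epsilon,\sqrt p+\epsilon]$. Under \eqref{eq:fit}, it lies in $[1-\epsilon,1+\epsilon]$. The two rates follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}
We first bound $A_T$ from above for a process with one block. Unlike in Appendix~\ref{app:linear}, the margin $\eta$ need not be polynomially small in the dimension. This is what gives the linear dependence on $m$.

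\begin{lemma}\label{lem:one}
Consider a reduced process with $b=1$ and $Q=I_m$ that is tame up to $T$. Let $\epsilon\le\frac1{10}$, $\eta=\epsilon^2/(1000\Lambda)$ and $T\ge Cm\Lambda^5\eta^{-4}$. If $h_k\le2+4\eta$ for all $k\le T$, then $\|2A_T-I\|\le2\epsilon$.
\end{lemma}

\begin{proof}
Here $A_k=A_{k-1}+e_ke_k^\top$. Stability gives $2A_T\succeq(1-2\eta)I$, so only the upper bound is needed.

\emph{Step 1: each update is relatively small.} Let $q_k=e_k^\top A_{k-1}^{-1}e_k$. By the Sherman--Morrison formula, $e_k^\top A_k^{-1}e_k=q_k/(1+q_k)$. The matrix $I-\alpha_kA_k^{-1}$ commutes with $A_k$ and has norm at most $1+4\eta$. Thus, for $k\ge k_1$,
\[
q_{k+1}\le\Big((1+4\eta)\sqrt{\frac{q_k}{1+q_k}}+\nu\sqrt{\frac3{\alpha_k}}\Big)^2\le(1+10\eta)\frac{q_k}{1+q_k}+\eta^2 .
\]
The right side is increasing in $q_k$ and is at most $2$. For $q_k\in[40\eta,2]$, it is at most $q_k-\eta^2$. Hence $q_k\le40\eta$ for all $k\ge k_2:=k_1+1+\lceil2\eta^{-2}\rceil$. We still have $\alpha_{k_2}\le4T^{-6}$, so \eqref{eq:crude} gives
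\begin{equation}\label{eq:start}
\|e_{k_2}\|\le CT^{-2},\qquad \tr A_{k_2}\le CT^{-3}.
\end{equation}

\emph{Step 2: the residual stays out of the stable directions.} Put $L=6\epsilon^{-1}\log T$ and
\[
\phi(x)=\frac1{1+e^{L(x-2+2\epsilon)}} .
\]
This function is decreasing, $|\phi'|\le L\phi$, and $\phi(x)\le T^{-6}$ for $x\ge2-\epsilon$. Fix $k\ge k_2$, and note that $4Lq_k\le\epsilon$. For $s\in[0,1]$, define
\[
P(s)=\alpha_k(A_{k-1}+se_ke_k^\top)^{-1},\qquad Y_k(s)=e_k^\top\phi(P(s))e_k,\qquad Z(s)=e_k^\top P(s)\phi(P(s))e_k .
\]
Let $\pi_j\in(0,3]$ be the eigenvalues of $P(s)$, and let $z_j$ be the coordinates of $e_k$ in its eigenbasis. We have $P'=-Pe_ke_k^\top P/\alpha_k$. For a smooth function $\chi$, the Daleckii--Krein formula \citep[Chapter~V]{bhatia} gives
\begin{equation}\label{eq:dk}
\frac{d}{ds}\,e_k^\top\chi(P)e_k=-\frac1{\alpha_k}\sum_{i,j}\frac{\chi(\pi_i)-\chi(\pi_j)}{\pi_i-\pi_j}\,\pi_i\pi_jz_i^2z_j^2 ,
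\end{equation}
where the quotient means $\chi'(\pi_i)$ if $\pi_i=\pi_j$.

For $\chi=\phi$, the quotient lies in $[-L(\phi(\pi_i)+\phi(\pi_j)),\,0]$. For $\chi(x)=x\phi(x)$, its modulus is at most $4L(\phi(\pi_i)+\phi(\pi_j))$. Since $\sum_j\pi_jz_j^2\le\alpha_kq_k$, formula \eqref{eq:dk} yields
\[
0\le Y_k'\le2Lq_kZ,\qquad |Z'|\le8Lq_kZ .
\]
Thus $Z(s)\le2Z(1)$ on $[0,1]$. Using also $Z\le3Y_k$, we get
\begin{equation}\label{eq:gain}
Y_k(1)\le Y_k(0)+\epsilon Z(1),\qquad \max_sY_k(s)=Y_k(1)\le2Y_k(0).
\end{equation}

The step $e_k\mapsto\hat e_k$ removes this gain. At $s=1$ we have $\sum_j\pi_jz_j^2\le1$. Separating the terms with $\pi_j>2-\epsilon$ gives
\[
\hat e_k^\top\phi(P(1))\hat e_k=Y_k(1)-\sum_j(2-\pi_j)\pi_j\phi(\pi_j)z_j^2
\le Y_k(1)-\epsilon Z(1)+2T^{-6}\le Y_k(0)+2T^{-6}.
\]
Now $\phi(\alpha_{k+1}A_k^{-1})\preceq\phi(P(1))\preceq I$ and $\|e_{k+1}-\hat e_k\|\le\nu$. Therefore
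\[
\sqrt{Y_{k+1}(0)}\le\sqrt{Y_k(0)}+2T^{-3}.
\]
By \eqref{eq:start} and \eqref{eq:gain}, $Y_k(s)\le CT^{-4}$ for all $k_2\le k\le T$ and all $s$.

\emph{Step 3: the largest eigenvalue.} Let $\Phi(x)=\int_0^x\phi(1/t)\,dt$, so that $0\le\Phi(x)\le x$. Since $\alpha_k\le1$ and $\phi$ is decreasing,
\[
\tr\Phi(A_k)-\tr\Phi(A_{k-1})=\int_0^1e_k^\top\phi\big(P(s)/\alpha_k\big)e_k\,ds\le\max_sY_k(s).
\]
Summing and using \eqref{eq:start} gives $\tr\Phi(A_T)\le CT^{-3}$. On the other hand, $\Phi(x)\ge\frac12\big(x-\frac1{2-2\epsilon}\big)$. Hence $2\|A_T\|\le\frac1{1-\epsilon}+CT^{-3}\le1+2\epsilon$.
\end{proof}

We now prove Theorem~\ref{thm:wide} by showing that every sample follows its own reduced process.

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
We use the original scale, and rescale only when applying the lemmas. The tameness bound on $\beta_k$ has the same form in both scales.

Let $e_k^{(i)}=r_i(\theta)+\sigma\xi_{k,i}$ be the residual observed when sample $i$ is used in epoch $k$, and let
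\[
A_k^{(i)}=\alpha_0I+\sum_{j\le k}e_j^{(i)}(e_j^{(i)})^\top .
\]
Define $\beta_k^{(i)}$ by the last line of \eqref{eq:red}. For each $i$, this is a reduced process with $b=1$ and $Q=I_m$, driven by $(\xi_{k,i})_k$. Put $\eta=(\epsilon/8)^2/(1000\Lambda)$. With probability at least $1-\delta$, both \eqref{eq:noise} and the conclusion of Lemma~\ref{lem:stab} for all $N$ processes hold. We work on this event.

\emph{Step 1: the change of the Jacobian.} Each batch is added to $B$ before its step. So a warm-up step has length at most $\alpha_T\sqrt{N/\lambda}$, and the warm-up stays in the ball of B.2. All residuals and gradients are bounded by $\Gamma^{O(1)}$. Here and below, the exponent $O(1)$ does not depend on the constant in B.2.

At any step, let $V$ be the block-diagonal matrix of the current $A^{(i)}$. Let $r_S$ contain the observed residuals of the batch, with zeros elsewhere. By B.2,
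\begin{equation}\label{eq:drift}
\|B-J^\top(V-\alpha_0I)J\|\le\Gamma^{O(1)-C}.
\end{equation}
Put $E=\lambda(JJ^\top)^{-1}-\alpha_0I$. By A.1 and B.1, $0\preceq E\preceq(\lambda/\mu_{\min})I$, and
\[
J\big(J^\top(V-\alpha_0I)J+\lambda I\big)^{-1}J^\top=(V+E)^{-1}.
\]
Hence a step of size $\alpha$ changes the true residual by $-\alpha(V+E)^{-1}r_S$, up to an error of norm $\Gamma^{O(1)-C}$.

\emph{Step 2: the samples decouple.} We show by induction that $h^{(i)}_k\le2+4\eta$ for all $i$ and $k$. This is clear for $k=0$. Suppose it holds up to $k$. Then $\alpha\|V^{-1}\|\le3$ at every step of the epochs $0,\dots,k+1$. Also $\|V^{-1/2}r_S\|^2\le N$. Therefore
\[
\alpha\big\|V^{1/2}\big((V+E)^{-1}-V^{-1}\big)r_S\big\|
\le\alpha\|V^{-1/2}EV^{-1/2}\|\,\|V^{-1/2}r_S\|\le\frac{3\sqrt N\lambda}{\mu_{\min}} .
\]
The vector $-\alpha V^{-1}r_S$ vanishes outside the batch. Inside the batch, it is exactly the step in \eqref{eq:red}. At most $2N$ steps separate two consecutive uses of a sample. So, for $j\le k$,
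\[
\big\|(A_j^{(i)})^{1/2}\beta_j^{(i)}\big\|\le\frac{6N^{3/2}\lambda}{\mu_{\min}}+\Gamma^{O(1)-C}\le\iota\sigma\sqrt{\alpha_0},
\]
where we used B.3 and A.1. Thus all processes are tame up to $k+1$, and Lemma~\ref{lem:stab} completes the induction.

\emph{Step 3: the end of the warm-up.} Lemma~\ref{lem:one}, applied with $\epsilon/8$, gives
\[
\|2V/\alpha_T-I\|\le\epsilon/4
\]
for the final $V$. We have $2\alpha_0/\alpha_T\le\epsilon/4$, and the error in \eqref{eq:drift} is at most $\epsilon\lambda$. This proves \eqref{eq:equiv}. By \eqref{eq:crude} and the bounds on single steps above, each final residual has norm at most $CT\sqrt{\alpha_T}$. Hence $\Psi\le NT^3\alpha_T$.

\emph{Step 4: descent.} Let $\Pi_S$ be the projection on the coordinates of the batch $S$. As long as a descent step stays in the ball of B.2, it has the form
\[
r\leftarrow\Big(I-\frac{\alpha_T}2V^{-1}\Pi_S+E_S\Big)r,\qquad
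\|E_S\|\le\frac{C\lambda}{\alpha_T\mu_{\min}}+\Gamma^{O(1)-C}\le\frac{\epsilon}{4N}.
\]
Without the $E_S$, each factor has norm at most $1$. Their product over an epoch is $I-\frac{\alpha_T}2V^{-1}$, whose norm is at most $\epsilon/2$. The $E_S$ change this product by at most $(1+\frac{\epsilon}{4N})^N-1\le\epsilon/2$. So each epoch multiplies $\|r\|$ by at most $\epsilon$.

A descent step has length at most $\Gamma^{O(1)}\|r\|$. These lengths sum to $\Gamma^{O(1)}$, so by induction the iterates never leave the ball.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Take $\epsilon=\frac1{10}$, $\mu_{\min}=\lambda_0/2$, $\mu_{\max}=Nm$ and $T=\lceil Cm\log^9G\rceil$. Choose $\lambda$ with equality in B.3, $\alpha_0$ by A.1, and $\alpha_T=20T^{24}Nm/\delta$. Then $\Lambda=O(\log(GT))$, so the condition on $T$ holds when its constant is large. We can take $\Gamma=G^{O(1)}$. It remains to check A.2, B.1 and B.2. Each uses one application of Markov's inequality, with failure probability at most $\delta/3$.

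First, $\mathbb E\|r(\theta_0)\|^2\le2Nm$, which gives A.2.

Second, $\|J\|_F^2\le Nm$ and $\mathbb E\|JJ^\top-K^\infty\otimes I_m\|_F^2\le(Nm)^2/\hat m$. This gives B.1 with the stated spectral bounds.

Third, let $t=\hat m^{-1/3}$. The number of pairs $(i,j)$ with $|w_j^\top x_i|\le t$ at initialization has mean at most $N\hat m^{2/3}$. At a point with $\|\theta-\theta_0\|\le R$, at most $R^2\hat m^{2/3}$ neurons have moved by more than $t$. No other activation can change, so
\[
\|J(\theta)-J\|_F^2\le Nm\,(3/\delta+R^2)\,\hat m^{-1/3}.
\]
With $R=\Gamma^C$, this gives the bound in B.2 when $\hat m$ is a large enough power of $G$. Along a segment, $r$ is piecewise linear with derivative given by $J(\theta)$ almost everywhere, so the rest of B.2 holds too.

Theorem~\ref{thm:wide} now gives $\Psi\le NT^3\alpha_T\,100^{-j}$ after $j$ descent epochs, which proves the claim.
\end{proof}

\end{document}
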